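# Matched pseudo values for monotone index models with covariate-dependent censoring: optimal estimation, exact selection, and a selection barrier under continuous LWE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study right-censored life-time data whose survival function is an unknown monotone function of a linear index with $s$ non-zero coefficients out of $p$. Censoring is conditionally independent, and its dependence on the covariates is not modelled. We assume that the covariates are sub-Gaussian with bounded two-dimensional densities, and that a fixed fraction of subjects is adequately followed where the index has a non-vanishing effect. A new pseudo value method reduces this problem to linear regression. Given the constants in these assumptions and $s$, it attains the minimax rate $\{s\log(ep/s)/n\}^{1/2}$ in polynomial time. Given also a lower bound of order $\{(s+\log p)/n\}^{1/2}$ on the non-zero coefficients, it selects exactly the relevant variables.

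We then examine the extra term $s$ for standard Gaussian covariates and monotone Lipschitz hazards, with $s^2\log p\le n\le p$. Signal strength of order $(\log p/n)^{1/2}$ suffices if either computation is unrestricted or censoring is independent of the covariates. Otherwise, if the continuous learning with errors (LWE) problem is hard and $n$ and $p$ are fixed powers of $s$, polynomial-time selection is impossible at strength $s^{1/2-\epsilon}n^{-1/2}$.

*Key words and phrases:* Accelerated failure time model, computational lower bound, covariate-dependent censoring, pseudo values, transformation models, variable selection.

## 1 Introduction

Genomic studies often relate a censored survival time $T$ to a covariate vector $\mathbf Z$ whose dimension $p$ far exceeds the sample size $n$. The analyst rarely knows which survival model is right, or which covariates drive the loss to follow-up.

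Once a model is specified, the second difficulty can be avoided through its likelihood; see Huang et al. (2013) for the Cox model. Sit et al. (2019) sought one procedure for general transformation models and the accelerated failure time (AFT) model. Their pseudo value method replaces the censored outcomes by artificial responses and passes these to a linear regression routine, such as that of Ing & Lai (2011). The responses come from a model-specific objective function. The accompanying theory assumes a consistent preliminary estimator and does not exclude over-selection.

Rank correlation dispenses with the choice of model (Han 1987), and Khan & Tamer (2007) extended it to covariate-dependent censoring in fixed dimension. These estimators maximize discontinuous, non-concave criteria. Screening is inexpensive but restricts the censoring (Song et al. 2014). Gorst-Rasmussen & Scheike (2013) explain how unrestricted censoring confounds screening in single-index hazard models.

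For uncensored responses and Gaussian covariates, an unknown link is compatible with fast estimation at the linear-model rate (Plan et al. 2017) and with support recovery (Neykov et al. 2015). For general covariates and a monotone Lipschitz link, Dai et al. (2021) obtain the slower rate $s^{1/2}n^{-1/3}$ up to logarithms. These arguments do not cover covariate-dependent censoring. Under such censoring the subjects at risk are no longer Gaussian, and the observed time no longer follows a single-index model.

This paper asks whether linear regression can be made to work with neither a survival model nor a censoring model, and at what cost. We assume that the survival curves are ordered by an index $\mathbf Z^\top\beta$. We also impose the signal, follow-up and covariate conditions (C2) and (C3) of Section 2.3, whose constants are used in tuning. There are three results.

1. **Estimation.** Matched pseudo values give the Gaussian-width error bound familiar from linear regression, for any known compact constraint set. For $s$-sparse vectors the method runs in polynomial time and is minimax rate-optimal.
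2. **Selection.** Given $s$ and a lower bound on the non-zero coefficients, exact selection is possible in polynomial time when that bound is a large multiple of $\{(s+\log p)/n\}^{1/2}$.
3. **The price of censoring.** Consider standard Gaussian covariates and monotone Lipschitz hazards, with $n$ and $p$ fixed powers of $s$ and $s^2\log p\le n\le p$. If continuous LWE is hard, no polynomial-time method improves the threshold in item 2 by a power of $s$. Yet the term $s$ disappears if computation is unrestricted, or if censoring is independent of the covariates.

Several ingredients are borrowed. The pair score is that of Gehan (1965), and its sign property underlies Khan & Tamer (2007). Differencing matched observations is classical (Yatchew 1997). Zhang et al. (2020) and Zhang & Li (2021) turn regret bounds into angular accuracy over shrinking neighbourhoods, in active learning of halfspaces. They may sample freely near the current boundary, whereas our comparisons must come from a fixed censored sample. Perturbed optimization and its analysis by smoothing come from Kalai & Vempala (2005), Abernethy et al. (2014) and Syrgkanis et al. (2016). Choosing weights by a feasibility problem follows Javanmard & Montanari (2014). Continuous LWE is due to Bruna et al. (2021), and Song et al. (2021) used it to prove hardness for periodic links.

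Section 2 presents the method and its guarantees, and Section 3 treats the limits of selection. Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Methodology and Algorithm

Let $(T_i,C_i,\mathbf Z_i)$, $i=1,\ldots,n$, be independent copies of $(T,C,\mathbf Z)$, where $T\in(0,\infty]$, $C\in[0,\infty]$, $p\ge2$ and $C\perp T\mid\mathbf Z$. We observe $\tilde T_i=T_i\wedge C_i$, $\Delta_i=I(T_i\le C_i)$ and $\mathbf Z_i$. The model is

$$\Pr(T>t\mid\mathbf Z)=\Phi(t,Y),\qquad Y=\mathbf Z^\top\beta,\qquad\|\beta\|=1,\tag{2.1}$$

where $\Phi$ is unknown and $\|\cdot\|$ is the Euclidean norm. Write $S=\{j:\beta_j\ne0\}$.

Two subjects are compared over their common follow-up by

$$W_{ij}=I(T_j<T_i,\ T_j\le C_i\wedge C_j)-I(T_i<T_j,\ T_i\le C_i\wedge C_j).$$

This is observable, because the first indicator equals $\Delta_j\{I(\tilde T_j<\tilde T_i)+(1-\Delta_i)I(\tilde T_j=\tilde T_i)\}$.

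Prior structure is expressed by a compact set $\mathcal B$ of unit vectors that contains $\beta$. Let $\mathcal D\supseteq\mathcal B-\mathcal B$ be closed and star-shaped about the origin. Its local Gaussian width is

$$w(r)=\mathbb E\max_{h\in K_r}\mathbf g^\top h,\qquad K_r=\{h\in\mathcal D:\|h\|\le r\},\qquad\mathbf g\sim N(0,\mathbf I_p).$$

The method proceeds in *epochs*. An epoch receives $\theta_0\in\mathcal B$, a radius $r\le2$ and $3m$ new subjects. Let $\mathcal Z=(\mathbf Z_1,\ldots,\mathbf Z_m)$ contain the covariates of the first $m$ of them. Put

$$N=\lfloor\alpha m/32\rfloor,\qquad\delta=c_0r^2,$$

where $\alpha$ and $c_0$ are the constants of Section 2.3. Fix any $\rho\in[0,c_0]$, and for $y\in\mathbb R^m$ choose measurably

$$h(y)\in\arg\max_{h\in K_r}\Big\{y^\top\mathcal Z^\top h-\frac\rho2\|\mathcal Z^\top h\|^2\Big\}.\tag{2.2}$$

For $\rho>0$ this is the constrained least squares regression of $y/\rho$ on the covariates. For $\rho=0$ it is a constrained marginal regression.

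Draw $m^3$ independent vectors $\xi^{(a)}\in\mathbb R^m$, each with independent entries of density $e^{-|x|}/2$. Initialize the pseudo values at $\hat{\mathbf Y}=0\in\mathbb R^m$, and repeat the following for $t=1,\ldots,N$.

**Stage 1 (regression).** Compute

$$h_t=m^{-3}\sum_ah(\hat{\mathbf Y}+\xi^{(a)}),\qquad\hat d_l=m^{-3}\sum_a\operatorname{sign}(\xi^{(a)}_l)\,\mathbf Z_l^\top h(\hat{\mathbf Y}+\xi^{(a)}),$$

and put $\theta_t=\theta_0+h_t$. The number $\hat d_l$ estimates the leverage of subject $l$.

**Stage 2 (matching).** A subject $l\le m$ is *eligible* unless it was drawn earlier, has one of the $N$ largest $\hat d_l$, or has one of the $N$ largest $|\mathbf Z_l^\top h_t|$. Ties are broken by label. Stratify the eligible subjects by $\lfloor\mathbf Z_l^\top\theta_t/\delta\rfloor$. Draw an eligible subject $i$ uniformly, and then draw $j$ uniformly from the stratum of $i$, allowing $j=i$.

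**Stage 3 (pseudo values).** Set $\hat Y_i=W_{ij}$ and $\hat Y_j=-W_{ij}$.

To finish the epoch, let $u_t=\theta_t/\|\theta_t\|$, with $u_t=\theta_0$ if $\theta_t=0$. Define $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$. Among the $u_t$, let $u$ be the centre of the smallest dist-ball that contains more than half of them. Split the other $2m$ subjects into fixed disjoint pairs, and reverse $u$ if $\sum W_{ij}(\mathbf Z_i-\mathbf Z_j)^\top u<0$ over these pairs. Return a point of $\mathcal B$ nearest to $u$.

For a *target radius* $r<2$, let $r_k=2^{1-k}$ and let $k_0$ be the first $k\ge0$ with $r_k\le2r$. Start anywhere in $\mathcal B$ and run epochs $k=0,\ldots,k_0$ on disjoint subsamples, with radii $r_k$ and sizes $m_k=\lfloor2^{k-k_0}n/6\rfloor$. Each epoch starts from the output of the previous one, and the last output is $\hat\beta$. For $r\ge2$, return any point of $\mathcal B$.

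The idea is as follows. The regression predicts almost no difference within the pairs it is given, so no candidate index can predict their outcomes well. If $\theta_t$ often pointed in a wrong direction, however, the true index would predict them well.

### 2.1 Sparse Estimation and Variable Selection

For $J\subseteq\{1,\ldots,p\}$, let $\mathcal B(J,k)$ be the set of unit vectors with at most $k$ non-zero entries outside $J$. Take $\mathcal D$ to be all vectors with at most $2k$ such entries. With $\rho=0$, problem (2.2) has an explicit solution: keep the entries of $\mathcal Zy$ in $J$ and the $2k$ largest in absolute value outside $J$, and rescale to length $r$. Projection onto $\mathcal B(J,k)$ is similar. The estimator then needs $O(n^5p)$ arithmetic operations. Ordinary sparse estimation is the case $\mathcal B(\emptyset,s)$.

For selection, suppose that $|S|\le s$ and $\min_{j\in S}|\beta_j|\ge b$, with $s$ and $b$ given. Start from $(J,k)=(\emptyset,s)$.

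**Step 1.** Using the whole sample, compute $\hat\beta$ over $\mathcal B(J,k)$ with target radius $b(k/8)^{1/2}$.

**Step 2.** Replace $J$ by $\{j:|\hat\beta_j|>b/2\}$ and $k$ by $\lfloor k/2\rfloor$. If $k=0$, return $\hat S=J$. Otherwise go to Step 1.

### 2.2 Transformation Models and the AFT Model

Let $F_v=1-\Phi(\cdot,v)$. We measure the effect of the index up to time $\tau$ by

$$Q_\tau(v,v')=\int_{[0,\tau]}\{\Phi(t,v)-\Phi(t,v')\}\,F_v(dt),\qquad v'<v.$$

Suppose that $H(T)=aY+\varepsilon$, where $a>0$, $H$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $\varepsilon$ is independent of $\mathbf Z$. This covers the Cox, proportional odds, probit and AFT models. Then $\Phi$ is nondecreasing in $v$.

Suppose also that $\varepsilon$ has a density that is at least $f_0>0$ on $[x_0,x_0+2\ell]$. Let $\mathcal I$ be an interval of length at most $\ell/a$, and let $H(\tau)\ge x_0+\ell+a\sup\mathcal I$. Substituting $x=H(t)-av$ and retaining only $x\in[x_0,x_0+\ell]$ gives

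$$Q_\tau(v,v')\ge a\ell f_0^2\,(v-v')\qquad\text{for }v'<v\text{ in }\mathcal I.$$

The algorithm needs neither $H$ nor the law of $\varepsilon$.

### 2.3 Theoretical Properties

We impose three conditions, with constants $\alpha\in(0,1]$, $\kappa>0$ and $M\ge2$.

**(C1)** For every $t$, the function $\Phi(t,\cdot)$ is nondecreasing.

**(C2)** For some interval $\mathcal I$ and some $\tau<\infty$, we have $\Pr(Y\in\mathcal I,\ C\ge\tau)\ge\alpha$ and $Q_\tau(v,v')\ge\kappa(v-v')$ for all $v'<v$ in $\mathcal I$.

**(C3)** For every unit vector $u$, $\mathbb E\exp\{(\mathbf Z^\top u)^2/M^2\}\le2$. For every unit vector $u\perp\beta$, the pair $(Y,\mathbf Z^\top u)$ has a density bounded by $M$.

**Remark 1.** *No continuity is required of $\Phi$, the covariate densities or the censoring law. Ties, cure fractions and crossing hazards are allowed. Whole regions of the covariate space may be censored at time zero. Neither $\mathcal I$ nor $\tau$ has to be known.*

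In the theorems below, $c_0$, $c$, $A$ and $A'$ are positive constants that depend only on $(\alpha,\kappa,M)$. Probabilities include the randomization of the algorithm, and running times count operations on real numbers.

**Theorem 1.** *Assume (C1) to (C3) and $\beta\in\mathcal B$. If the target radius satisfies*

$$n^{1/2}r^2\ge A\{w(r)+r\},\tag{2.3}$$

*then $\Pr(\|\hat\beta-\beta\|>r)\le e^{-cnr^2}$.*

*In particular, let $|S|\le s\le p$ and $x>0$. The polynomial-time estimator over $\mathcal B(\emptyset,s)$ with target radius*

$$r=A'\Big\{\frac{s\log(ep/s)+x}{n}\Big\}^{1/2}$$

*satisfies $\|\hat\beta-\beta\|\le r$ with probability at least $1-e^{-x}$.*

**Theorem 2.** *Assume (C1) to (C3), $|S|\le s\le p$ and*

$$\min_{j\in S}|\beta_j|\ge b\ge A\Big(\frac{s+\log p}{n}\Big)^{1/2}.$$

*Then the polynomial-time procedure of Section 2.1 satisfies $\Pr(\hat S\ne S)\le e^{-cnb^2}$. A refit over $\mathcal B(\hat S,0)$ with target radius $A'\{(s+x)/n\}^{1/2}$ is within that radius of $\beta$ with probability at least $1-e^{-cnb^2}-e^{-x}$.*

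For comparison we record two standard lower bounds. They hold in a known model without censoring, which satisfies (C1) to (C3) with absolute constants.

**Proposition 1.** *Let $\log T=\mathbf Z^\top\beta+\varepsilon$ with $(\mathbf Z,\varepsilon)$ standard normal, let $C=\infty$, and let $2\le s\le p/8$.*

*(a) If $s\log(ep/s)\le n$, every estimator has error at least $c\{s\log(ep/s)/n\}^{1/2}$ with probability at least $c$, for some $s$-sparse unit vector $\beta$.*

*(b) If $b\le1/2$, every selector errs with probability at least $1-(nb^2+\log2)/\log(p-1)$, for some $2$-sparse unit vector whose non-zero entries are at least $b$.*

Thus the sparse rate in Theorem 1 is optimal, and so is the threshold in Theorem 2 when $s=O(\log p)$.

## 3 The Limits of Selection

It remains to understand selection when $s\gg\log p$. We use standard Gaussian covariates, so that no difficulty can be attributed to the design.

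Let $\mathcal H$ consist of the nonincreasing $M$-Lipschitz functions $g:\mathbb R\to[0,\infty)$ such that $g(0)\le M$ and $g(v')-g(v)\ge\kappa(v-v')$ for $-2\le v'<v\le2$. We add one condition, in which the time window $[1,2]$ is fixed for convenience.

**(C4)** On $[1,2]$, $T$ has a conditional hazard $\lambda(t,Y)$ with $\lambda(t,\cdot)\in\mathcal H$ for every $t$. Moreover, $\Pr(|Y|\le1,\ \tilde T\ge2)\ge\alpha$.

Let $\mathcal G(s,b)$ be the class of models (2.1) that satisfy (C1), (C2) and (C4), with $\mathbf Z\sim N(0,\mathbf I_p)$, $|S|\le s$ and $\min_{j\in S}|\beta_j|\ge b$.

**Theorem 3.** *Let $s^2\log p\le n\le p$ and $A(\log p/n)^{1/2}\le b\le1$.*

*(a) A polynomial-time procedure recovers $S$ with probability at least $1-1/p$ in every model of $\mathcal G(s,b)$ for which $C$ is independent of $(T,\mathbf Z)$.*

*(b) A procedure with unrestricted running time recovers $S$ with probability at least $1-1/p$ in every model of $\mathcal G(s,b)$.*

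The next theorem shows that these two conclusions cannot be combined, under the following hypothesis.

**(H)** Fix any $\epsilon>0$ and $a>2$, and put $n=\lceil d^a\rceil$. Observe $(\mathbf X_l,\psi_l)$, $l\le n$, where the $\mathbf X_l$ are independent $N(0,\mathbf I_d)$. No randomized polynomial-time algorithm distinguishes the following two cases with advantage at least $1/4$ for all large $d$.

- *Null:* the $\psi_l$ are independent and uniform on $[0,1)$, and independent of the $\mathbf X_l$.
- *Planted:* $\psi_l=d^\epsilon\mathbf X_l^\top v+e_l\pmod 1$, where $v$ is a uniformly random unit vector and the $e_l$ are independent $N(0,n^{-4})$.

Here the advantage is the difference between the two acceptance probabilities. This is the continuous LWE problem of Bruna et al. (2021). Evidence for its hardness at frequency $d^\epsilon$ comes from the reductions from ordinary LWE in Gupte et al. (2022). We use only (H) itself.

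**Theorem 4.** *Assume (H). Let $\alpha$ and $\kappa$ be sufficiently small, and $M$ sufficiently large, absolute constants. Fix $\epsilon>0$, $a>2$ and $a'\ge1$, and put*

$$s=d+2,\qquad n=\lceil d^a\rceil,\qquad p=\lceil n^{a'}\rceil,\qquad b=s^{1/2-\epsilon}n^{-1/2}.$$

*No randomized polynomial-time procedure recovers $S$ with probability at least $2/3$ throughout $\mathcal G(s,b)$ for all large $d$.*

Table 1 collects these results.

*Table 1: Order of the signal strength needed for exact selection in $\mathcal G(s,b)$, in the regime of Theorem 4.*

| Censoring | Unrestricted computation | Polynomial time |
|---|---|---|
| Independent of the covariates | $(\log p/n)^{1/2}$ | $(\log p/n)^{1/2}$ |
| Covariate-dependent | $(\log p/n)^{1/2}$ | $s^{1/2-o(1)}n^{-1/2}$ (lower bound under (H)) |

**Remark 2.** *The proof constructs two situations that no efficient test can separate under (H). In one, the data follow a log-normal AFT model with independent censoring, and a given covariate affects survival. In the other, that covariate affects only the censoring. In both, every subject is fully followed with conditional probability between $1/4$ and $3/4$.*

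## 4 Discussion

Under (C1) to (C3), the reduction to linear regression sought by Sit et al. (2019) needs no choice of survival model and loses only a constant factor in sparse estimation. For selection, a further loss of order $(1+s/\log p)^{1/2}$ appears. In the regime of Theorem 4 and under (H), this loss is computational, and no efficient method can reduce it by a power of $s$.

The algorithm was designed for its proof. Its running time is linear in $p$ but a high power of $n$, its constants are conservative, and we have not studied it numerically. Condition (C3) excludes purely discrete designs, for which the index need not be identified.

Theorem 4 uses a link that is bi-Lipschitz but oscillates on a fine scale, so it gives no barrier within the Cox model itself. It also requires $p$ to be polynomial in $n$. We do not know whether Theorem 3(b) holds without (C4).

## Supplementary Materials

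Throughout, $\lesssim$ hides a factor that depends only on $(\alpha,\kappa,M)$, and $c>0$ may change from line to line.

### A1 Preliminaries

Let $K\ni0$ be a compact set of radius at most $a$ and Gaussian width $w$. We use two standard results (Vershynin 2018, Sections 7.4, 8.5 and 8.6).

*Talagrand's comparison inequality.* If $\mathbf X^\top u$ has sub-Gaussian norm at most $\sigma$ for every unit vector $u$, then $\max_K|\mathbf X^\top h|\lesssim\sigma(w+a\sqrt x)$ with probability at least $1-2e^{-x}$.

*Sudakov's inequality.* Every $\varepsilon$-separated set $\mathcal N\subseteq K$ satisfies $\log|\mathcal N|\lesssim w^2/\varepsilon^2$.

Apply the first result with $x=2m$ to each of the $2^m$ vectors $\sum_{l\le m}\pm(\mathbf Z_l-\mathbb E\mathbf Z)$, and use $\|\mathbb E\mathbf Z\|\le M$. This gives, with probability at least $1-2e^{-m}$,

$$\max_{h\in K}\sum_{l\le m}|\mathbf Z_l^\top h|\lesssim ma+\sqrt m\,w.\tag{A.1}$$

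Call subject $l$ *informative* if $Y_l\in\mathcal I$ and $C_l\ge\tau$.

**Lemma 1.** *Let $\bar W_{ij}=\mathbb E(W_{ij}\mid\mathbf Z_i,C_i,\mathbf Z_j,C_j)$. Then $\bar W_{ij}(Y_i-Y_j)\ge0$. If both subjects are informative, then $\bar W_{ij}(Y_i-Y_j)\ge\kappa(Y_i-Y_j)^2$.*

*Proof.* By antisymmetry, assume $Y_i>Y_j$, and work conditionally. Obtain $U$ and $U'$ from $T_i$ and $T_j$ by replacing values above $C_i\wedge C_j$ with $\infty$. Then $W_{ij}=\operatorname{sign}(U-U')$, with value zero at ties. Let $U''$ be an independent copy of $U$. Subtracting $\mathbb E\operatorname{sign}(U-U'')=0$ gives $\bar W_{ij}=\mathbb Ef(U)$, where

$$f(u)=\{\Pr(U''\ge u)-\Pr(U'\ge u)\}+\{\Pr(U''>u)-\Pr(U'>u)\}.$$

Both terms are nonnegative by (C1). For finite $u\le C_i\wedge C_j$, the second equals $\Phi(u,Y_i)-\Phi(u,Y_j)$. For an informative pair it follows that $\bar W_{ij}\ge Q_\tau(Y_i,Y_j)$. ∎

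Let $\sin(\theta)$ denote the sine of the angle between $\theta$ and $\beta$, with the convention that it equals $1$ when $\theta$ is the zero vector.

**Lemma 2.** *For each $\varepsilon>0$ there is $\gamma(\varepsilon)>0$, depending only on $\varepsilon$ and $M$, such that*

$$\Pr\{|Y-g(\mathbf Z^\top\theta)|\le\gamma(\varepsilon)\sin(\theta)\}\le\varepsilon$$

*for every measurable $g$ and every $\theta$ with $\sin(\theta)>0$.*

*Proof.* Let $e=\theta/\|\theta\|$, or any unit vector orthogonal to $\beta$ if $\theta=0$. Write $\beta=(\beta^\top e)e+\sin(\theta)e'$ with a unit vector $e'\perp e$. By (C3) and an orthogonal change of coordinates, $(\mathbf Z^\top e,\mathbf Z^\top e')$ has density at most $M$. For each value of $\mathbf Z^\top e$, the event confines $\mathbf Z^\top e'$ to an interval of length $2\gamma$. Its probability is therefore at most $2e^{-L^2/M^2}+4ML\gamma$ for every $L>0$. Choose $L$ and then $\gamma$. ∎

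Apply Lemma 2 with $\theta=0$, conditionally on one of two independent subjects. Both subjects are informative and satisfy $|Y_1-Y_2|>\gamma(\alpha/2)$ with probability at least $\alpha^2/2$. Hence, by Lemma 1,

$$\mathbb E\{W_{12}(Y_1-Y_2)\}\ge\mu:=\kappa\,\gamma(\alpha/2)^2\alpha^2/2.\tag{A.2}$$

### A2 What the regression guarantees

Consider one epoch. Write $(i_t,j_t)$ for its pairs, $W_t=W_{i_tj_t}$ and $D_t=\mathbf Z_{i_t}-\mathbf Z_{j_t}$. With $\xi$ distributed as $\xi^{(1)}$, put

$$\mathcal L=\mathbb E_\xi\max_{h\in K_r}\xi^\top\mathcal Z^\top h.$$

**Lemma 3.** *Fix the covariates. With probability at least $1-e^{-m}$ over the $\xi^{(a)}$, the following holds for all outcomes, all draws in Stage 2 and all $h^*\in K_r$:*

$$\sum_{t\le N}W_tD_t^\top(\theta_0+h^*)\le8\mathcal L+\frac\rho2\|\mathcal Z^\top h^*\|^2+N\delta.\tag{A.3}$$

*Proof.* Let $\phi(y)$ be the maximum value in (2.2). This function is convex and Lipschitz, and $\mathcal Z^\top h(y)$ is a subgradient at $y$. The convex function $\Psi(y)=\mathbb E\phi(y+\xi)$ satisfies

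$$\partial_l\Psi(y)=\mathbb E\,\mathbf Z_l^\top h(y+\xi),\qquad d_l(y):=\partial_l^2\Psi(y)=\mathbb E\{\operatorname{sign}(\xi_l)\mathbf Z_l^\top h(y+\xi)\}.$$

The second identity follows by differentiating the Laplace density.

With the other coordinates fixed, $\mathbf Z_l^\top h(\cdot)$ is a bounded nondecreasing function $G$ of the $l$th coordinate. Integration by parts gives

$$\mathbb E\{\operatorname{sign}(\xi_l)G(y_l+\xi_l)\}=\tfrac12\int e^{-|x-y_l|}\,dG(x),$$

$$\mathbb E\{\xi_lG(y_l+\xi_l)\}=\tfrac12\int(1+|x-y_l|)e^{-|x-y_l|}\,dG(x).$$

Writing $\mathbf e_l$ for the $l$th coordinate vector, we conclude that

$$0\le d_l(y+u\mathbf e_l)\le e^{|u|}d_l(y),\qquad\sum_ld_l(y)\le\mathbb E\,\xi^\top\mathcal Z^\top h(y+\xi)\le\mathcal L.\tag{A.4}$$

We next control the Monte Carlo error. Since $0\in K_r$, Jensen's inequality gives $\mathcal L\ge\frac12\mathbb E|\xi^\top\mathcal Z^\top h|\ge\frac12|\mathbf Z_l^\top h|$ for all $h\in K_r$. At a fixed $y$, Hoeffding's inequality then shows that the average in Stage 1 for $\partial_l\Psi(y)$, or for $d_l(y)$, errs by more than $6\mathcal L/m$ with probability at most $2e^{-4.5m}$. Take a union bound over $l$ and $y\in\{-1,0,1\}^m$. With probability at least $1-e^{-m}$, all these errors are at most $6\mathcal L/m\le\mathcal L/(5N)$. Work on this event.

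For an eligible subject, $\hat d_l$ is at most the average of the $N$ largest estimated leverages. By (A.4), this implies $d_l(y)\le1.4\mathcal L/N$ at the current pseudo values $y$. Convexity, Taylor's formula and (A.4) give, with $(i,j)=(i_t,j_t)$,

$$\begin{aligned}\Psi\{y+W_t(\mathbf e_i-\mathbf e_j)\}&\le\tfrac12\Psi(y+2W_t\mathbf e_i)+\tfrac12\Psi(y-2W_t\mathbf e_j)\\&\le\Psi(y)+W_t(\partial_i-\partial_j)\Psi(y)+\tfrac12(e^2-3)\{d_i(y)+d_j(y)\}\\&\le\Psi(y)+W_tD_t^\top h_t+7\mathcal L/N.\end{aligned}$$

Sum over $t$. Initially $\Psi(0)\le\mathcal L$, and at the final pseudo values

$$\Psi(\hat{\mathbf Y})\ge\sum_tW_tD_t^\top h^*-\frac\rho2\|\mathcal Z^\top h^*\|^2.$$

Therefore $\sum_tW_tD_t^\top(h^*-h_t)\le8\mathcal L+\rho\|\mathcal Z^\top h^*\|^2/2$. Matching ensures that $|D_t^\top(\theta_0+h_t)|\le\delta$, and (A.3) follows. ∎

### A3 One epoch halves the error

Fix

$$\varsigma=\min\{1/20,\ \mu/(40M)\},\qquad\gamma_*=\varsigma\,\gamma(\alpha/576).$$

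Call $\theta$ *far* if $\sin(\theta)>\varsigma r$. In this section $\theta_0\in\mathcal B$ is non-random and $\|\theta_0-\beta\|\le r\le2$, so that $h^*=\beta-\theta_0\in K_r$. We assume that

$$\sqrt m\,r^2\ge A_0\{w(r)+r\}.\tag{A.5}$$

In particular, $mr^2\ge A_0^2$. The constant $c_0\le1$ will be chosen first and $A_0\ge1$ afterwards. The factors hidden in $\lesssim$ depend on neither of them.

**Lemma 4.** *For any $c_0\in(0,1]$ and all sufficiently large $A_0$, the following hold with probability at least $1-e^{-cmr^2}$, where $c$ may depend on $c_0$.*

*(i) At least $\alpha m/2$ of the first $m$ subjects are informative.*

*(ii) $\|\mathcal Z^\top h^*\|^2\le2M^2mr^2$, and $\sum_l|\mathbf Z_l^\top h|\lesssim mr$ for all $h\in\operatorname{conv}K_r$.*

*(iii) $\mathcal L\le c_0mr^2$.*

*(iv) For every far $\theta\in\theta_0+\operatorname{conv}K_r$ and every $g:\mathbb Z\to\mathbb R$, at most $\alpha m/8$ of the first $m$ subjects satisfy*

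$$|Y_l-g(\lfloor\mathbf Z_l^\top\theta/\delta\rfloor)|\le\gamma_*r.\tag{A.6}$$

*Proof.* Part (i) is Hoeffding's inequality. Part (ii) follows from (A.1), (A.5) and Markov's inequality applied to $\mathbb E\exp\{\|\mathcal Z^\top h^*\|^2/(Mr)^2\}\le2^m$.

For (iii), condition on the $|\xi_l|$. Then $\mathcal Z\xi$ is a sum of independent symmetric vectors, and its sub-Gaussian norm is $\lesssim\|\xi\|$. Talagrand's, Jensen's and Minkowski's inequalities give

$$(\mathbb E\mathcal L^q)^{1/q}\lesssim\sqrt m\,\{w(r)+r\sqrt q\},\qquad q\ge1.$$

Take $q$ to be a small multiple of $c_0^2mr^2$, and apply Markov's inequality and (A.5).

For (iv), let $\mathcal N$ be a maximal $c_2\delta$-separated set of far points in $\theta_0+\operatorname{conv}K_r$. Apply (A.1) to the set of differences of points of $\operatorname{conv}K_r$ that have length at most $c_2\delta$. This set has width at most $2w(r)$. Every far $\theta$ and its nearest point $\theta'\in\mathcal N$ then satisfy

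$$\#\{l:|\mathbf Z_l^\top(\theta-\theta')|>\delta\}\lesssim m\{c_2+1/(c_0A_0)\}.$$

Choose $c_2$ small and $A_0$ large, so that this count is at most $\alpha m/16$. By Sudakov's inequality, $\log|\mathcal N|\lesssim m/(c_2c_0A_0)^2$.

Fix $\theta'\in\mathcal N$. Divide the plane of $(\mathbf Z^\top\theta',Y)$ into half-open cells of width $\delta$ and height $\gamma_*r$, with columns indexed by $k=\lfloor\mathbf Z^\top\theta'/\delta\rfloor$. Suppose that a subject satisfies (A.6) and $|\mathbf Z_l^\top(\theta-\theta')|\le\delta$. Then $Y_l$ is within $\gamma_*r$ of $g(k-1)$, $g(k)$ or $g(k+1)$. All such subjects therefore lie in a union of cells with at most nine cells in each column. Since $\theta'$ is far, Lemma 2 bounds the probability of any such union by $9\alpha/576=\alpha/64$.

We have $\|\theta'\|\le3$ and $\|\beta-\theta'\|\le2r$. For a sufficiently large constant $L$, the region

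$$\Omega=\{|\mathbf Z^\top\theta'|\le3L,\ |Y-\mathbf Z^\top\theta'|\le2rL\}$$

therefore has probability at least $1-\alpha/64$. It meets $\lesssim1/\delta$ columns and a bounded number of cells in each, because $\delta\le2r$. So it meets $\lesssim1/\delta\le m/(c_0A_0^2)$ cells in total.

Let $U$ be a union of these cells with at most nine in each column. By Hoeffding's inequality, $U\cup\Omega^c$ contains more than $\alpha m/16$ subjects with probability at most $\exp(-\alpha^2m/512)$. For large $A_0$, a union bound over all $U$ and all $\theta'\in\mathcal N$ still gives a probability at most $e^{-cm}$. Adding the two counts of $\alpha m/16$ proves (iv). ∎

**Lemma 5.** *There are $c_0$ and $A_0$ such that, under (A.5), the epoch returns a point within $r/2$ of $\beta$ with probability at least $1-e^{-cmr^2}$.*

*Proof.* Condition on the covariates and censoring times of the first $m$ subjects and on the perturbations, assuming that the conclusions of Lemmas 3 and 4 hold. The failure times are conditionally independent, and no subject is used in two rounds. Given the past and the current pair, $W_t$ therefore has mean $\bar W_t=\bar W_{i_tj_t}$. Put $x_t=Y_{i_t}-Y_{j_t}$. For large $A_0$ we have $N\ge\alpha m/64$.

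*The noise.* By Lemma 4(ii), eligible subjects satisfy $|\mathbf Z_l^\top h_t|\lesssim mr/N\lesssim r$. Since $x_t=D_t^\top\theta_t-D_t^\top h_t+D_t^\top h^*$, it follows that

$$\sum_tx_t^2\le A_1mr^2$$

along every path, for a constant $A_1$ that does not depend on $c_0$. By Hoeffding's lemma, the partial products of $\exp\{u(\bar W_t-W_t)x_t-u^2x_t^2/2\}$ form a supermartingale for each $u>0$. Hence, for any $c_1>0$,

$$\Pr\Big\{\sum_t(\bar W_t-W_t)x_t\ge c_1mr^2\Big\}\le\exp\{-c_1^2mr^2/(2A_1)\}.\tag{A.7}$$

*The signal.* Call a round *useful* if both its subjects are informative and $|x_t|>\gamma_*r$. Suppose that $\theta_t$ is far. Let $n_k$ be the number of eligible subjects in stratum $k$. Let $g(k)$ be a median of $Y_l$ over the informative ones, and let $b_k$ count those informative ones with $|Y_l-g(k)|>\gamma_*r$. At most $4N\le\alpha m/8$ subjects are ineligible, so Lemma 4(i) and (iv) give $\sum_kb_k\ge\alpha m/4$.

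Each subject counted by $b_k$ forms a useful pair with at least half of the informative subjects in its stratum, and hence with at least $b_k/2$ subjects. By the Cauchy–Schwarz inequality, the round is useful with conditional probability at least

$$\frac1{\sum_kn_k}\sum_{k:n_k>0}\frac{b_k^2}{2n_k}\ge\frac{(\sum_kb_k)^2}{2(\sum_kn_k)^2}\ge\frac{\alpha^2}{32}.$$

By Azuma's inequality, outside an event of probability $e^{-cm}$, having at least $N/2$ far iterates implies having at least $\alpha^2N/128$ useful rounds. In that case Lemma 1 gives

$$\sum_t\bar W_tx_t\ge2c_1mr^2,\qquad c_1=2^{-14}\kappa\gamma_*^2\alpha^3.$$

Outside the event in (A.7), it follows that $\sum_tW_tx_t>c_1mr^2$.

*Comparison with the regression.* Lemmas 3 and 4 give $\sum_tW_tx_t\le(9+M^2)c_0mr^2$. Choose $c_0=\min\{1,c_1/(9+M^2)\}$. The two bounds are then incompatible. So, outside the exceptional events, more than half of the iterates are not far.

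*The output.* An iterate that is not far satisfies $\operatorname{dist}(u_t,\beta)\le\sqrt2\varsigma r$. The ball selected at the end of the epoch has radius at most $2\sqrt2\varsigma r$ and contains such an iterate. Thus

$$\operatorname{dist}(u,\beta)\le5\varsigma r\le\min\{r/4,\ \mu/(4M)\}.$$

Let $u^+$ be whichever of $\pm u$ is nearer to $\beta$. By (A.2), a new pair satisfies

$$\mathbb E\{W_{ij}(\mathbf Z_i-\mathbf Z_j)^\top u^+\}\ge\mu-2M\|u^+-\beta\|\ge\mu/2.$$

The $m$ terms used for orientation are independent and sub-Gaussian, so $u^+$ is chosen with probability at least $1-e^{-cm}$. Projection onto $\mathcal B$ at most doubles the error. Increasing $A_0$ and decreasing $c$ absorbs the sum of the exceptional probabilities into $e^{-cmr^2}$. ∎

### A4 Proofs of Theorems 1 and 2 and Proposition 1

*Proof of Theorem 1.* The case $r\ge2$ is trivial. Otherwise $r<r_{k_0}\le2r$, and (2.3) gives $2^{-k_0}n>nr^2/4\ge A^2/4$. For large $A$, therefore,

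$$m_k\ge2^{k-k_0}n/12,\qquad m_kr_k^2\ge2^{k_0-k}nr^2/12.$$

Since $\mathcal D$ is star-shaped, $w(r_k)/r_k\le w(r)/r$. Hence (2.3) implies (A.5) in every epoch. Apply Lemma 5 successively, conditioning on the earlier subsamples. For large $A$, the failure probabilities sum to at most $e^{-cnr^2}$.

The sparse case follows from the standard bound $w(r)\lesssim r\{s\log(ep/s)\}^{1/2}$. ∎

*Proof of Theorem 2.* Fix $1\le k\le s$ and a set $J$ with $|J\triangle S|\le k$. Then $\beta\in\mathcal B(J,k)$ and $|J|\le2s$, so $w(r)\lesssim r(s+k\log p)^{1/2}$. For $r^2=kb^2/8$, the assumption on $b$ implies (2.3).

There are at most $p^{2k}$ such sets $J$. By Theorem 1, the runs for all such $(J,k)$ meet their target radii simultaneously, except with probability at most

$$\sum_{k\ge1}p^{2k}e^{-cnkb^2/8}\le e^{-c'nb^2}.$$

Each coordinate misclassified in Step 2 contributes at least $b^2/4$ to the squared error. A successful run therefore misclassifies at most $\lfloor k/2\rfloor$ coordinates. So the inequality $|J\triangle S|\le k$, which holds initially, is preserved until $k=0$.

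On the event $\hat S=S$, the refit agrees with the estimator over the non-random set $\mathcal B(S,0)$. For that set $w(r)\le r\sqrt s$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* The Kullback–Leibler divergence between two parameter values is $n\|\beta-\beta'\|^2/2$.

For (a), the sparse Varshamov–Gilbert bound provides at least three $(s-1)$-sparse unit vectors $v_k\in\mathbb R^{p-1}$ at mutual distance at least $1/2$, whose number has logarithm at least $cs\log(ep/s)$. Apply Fano's method (Tsybakov 2009, Theorem 2.5) to the vectors $((1-r^2)^{1/2},rv_k)$, with $r^2$ a small multiple of $s\log(ep/s)/n$.

For (b), apply Fano's inequality to $(1-b^2)^{1/2}\mathbf e_1+b\mathbf e_j$, $j=2,\ldots,p$. Their pairwise divergences equal $nb^2$. ∎

### A5 Proof of Theorem 3

Since $b\le1$, we have $\log p\le n/A^2$. By increasing $A$, we may assume that $p$ is large and that every term of the form $e^{-cn}$ below is at most $p^{-4}$.

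*Part (a).* Average $W_{ij}(\mathbf Z_i-\mathbf Z_j)$ over $\lfloor n/2\rfloor$ disjoint pairs. Under independent censoring, the Gaussian components orthogonal to $\beta$ are independent of $W_{ij}$. By (A.2), the mean of this average is $\mu'\beta$ for some $\mu'\ge\mu$. Its coordinates are averages of sub-Gaussian variables, so its maximal error is $\lesssim(\log p/n)^{1/2}$ with probability at least $1-1/p$. Select the coordinates that exceed $\mu b/2$ in absolute value.

*Part (b).* Apply Theorem 1 to half of the sample. With probability at least $1-p^{-2}$, it gives an $s$-sparse unit vector $\theta_0$ within $r$ of $\beta$, where $r$ is a fixed multiple of $(s\log p/n)^{1/2}$. The assumption $s^2\log p\le n$ implies

$$r(s\log p)^{1/2}\lesssim(\log p)^{1/2},\qquad r^2\lesssim(\log p/n)^{1/2}\le1/A.\tag{A.8}$$

Condition on such a $\theta_0$, and let $\Theta$ be the set of $s$-sparse unit vectors within $r$ of it. From now on $n$ denotes the size of the other half, which affects only constants.

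*The test.* Fix $j$, and let $\mathcal R(t)=\{l:\tilde T_l\ge t\}$. Put $c_3=\kappa\alpha^2/16$ and $\Gamma=A_2(n\log p)^{1/2}$, with $A_2$ a large constant. Call $\sigma\in\{-1,1\}^{\mathcal R(t)}$ *admissible* if, for all $g\in\mathcal H$ and $\theta\in\Theta$,

$$\sum_{l\in\mathcal R(t)}\sigma_lg(\mathbf Z_l^\top\theta)\ \begin{cases}\le-c_3n\theta_j+\Gamma&\text{if }\theta_j\ge0,\\\ge-c_3n\theta_j-\Gamma&\text{if }\theta_j\le0.\end{cases}$$

Let $\sigma(t)$ be the first admissible vector in a fixed ordering, or zero if there is none. This choice depends only on the risk set and the covariates, so it is predictable. Define

$$U_j=\sum_l\Delta_lI(1<\tilde T_l\le2)\,\sigma_l(\tilde T_l).$$

*Existence of admissible signs.* Fix $t\in[1,2]$. We show that an admissible vector exists with probability $1-O(p^{-4})$.

Let $\mathsf m(\mathbf Z_{-j})$ be a median of $Z_j$ given the other covariates $\mathbf Z_{-j}$ and the event $\tilde T\ge t$. Obtain $\mathbf Z_l^\circ$ from $\mathbf Z_l$ by replacing its $j$th entry with $\mathsf m_l=\mathsf m(\mathbf Z_{l,-j})$, and put $\sigma_l=\operatorname{sign}(Z_{lj}-\mathsf m_l)$. The conditional law of $Z_j$ is continuous. Given $\mathcal R(t)$ and all the $\mathbf Z_{l,-j}$, the $\sigma_l$ with $l\in\mathcal R(t)$ are therefore independent fair signs. Decompose

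$$\sum_{\mathcal R(t)}\sigma_lg(\mathbf Z_l^\top\theta)=\sum_{\mathcal R(t)}\sigma_l\{g(\mathbf Z_l^\top\theta)-g(\mathbf Z_l^{\circ\top}\theta)\}+\sum_{\mathcal R(t)}\sigma_lg(\mathbf Z_l^{\circ\top}\theta).\tag{A.9}$$

Since $g$ is nonincreasing, every term of the first sum is zero or has the sign of $-\theta_j$. Its magnitude is at least $\kappa\alpha|\theta_j|/4$ if $|\mathbf Z_l^\top\theta|\le3/2$ and $|Z_{lj}-\mathsf m_l|\ge\alpha/4$.

Unconditionally, $\Pr(|Z_j-\mathsf m|<\alpha/4)\le\alpha/4$. By (C4) and Hoeffding's inequality, at least $\alpha n/2$ subjects at risk have $|Y_l|\le1$ and $|Z_{lj}-\mathsf m_l|\ge\alpha/4$. By (A.1), the number of subjects with $|\mathbf Z_l^\top(\theta-\beta)|>1/2$ is $\lesssim nr$, uniformly over $\Theta$. By (A.8), this number is at most $\alpha n/4$ for large $A$. Both statements hold with probability $1-O(e^{-cn})$. The first sum in (A.9) then has magnitude at least $c_3n|\theta_j|$.

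For the second sum, note that $u^\top\mathbf Z^\circ$ is a conditional median of $u^\top\mathbf Z$ for every $u$. Hence the tails of $|u^\top\mathbf Z^\circ|I(\tilde T\ge t)$ are at most twice those of $|u^\top\mathbf Z|$. An exponential moment bound and a $1/2$-net with at most $(5p)^{2s}$ points give, with probability at least $1-e^{-n}$,

$$\sum_{\mathcal R(t)}(u^\top\mathbf Z_l^\circ)^2\lesssim n\quad\text{for all }2s\text{-sparse unit vectors }u.$$

Condition on $\mathcal R(t)$ and the $\mathbf Z_{l,-j}$, on this event. All arguments of $g$ lie in an interval of length $O(\sqrt n)$ about zero. On this interval define $\|g\|_*=\sup_x|g(x)|/(1+|x|)$. The second sum in (A.9) is a Rademacher process in $(g,\theta)$. Its values have sub-Gaussian norm $\lesssim\sqrt n$, and its increments have sub-Gaussian norm

$$\lesssim\sqrt n\,(\|g-g'\|_*+\|\theta-\theta'\|).$$

Apply the usual covering of Lipschitz functions on $[-1,1]$ and, after rescaling, on each of $O(\log n)$ dyadic intervals. This shows that $\mathcal H$ has $\varepsilon$-entropy $\lesssim\varepsilon^{-1}\log n$ in $\|\cdot\|_*$. The entropy of $\Theta$ is at most $s\log(6pr/\varepsilon)$ for $\varepsilon<r$, and is zero otherwise. By the tail form of Dudley's inequality (Vershynin 2018, Section 8.1), with probability $1-O(p^{-4})$ the absolute supremum of the process is

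$$\lesssim\sqrt n\,\{(\log n)^{1/2}+r(s\log p)^{1/2}+(\log p)^{1/2}\}\lesssim(n\log p)^{1/2}.$$

Here we used (A.8) and $n\le p$. Thus $\sigma$ is admissible if $A_2$ is large.

*Conclusion.* By Fubini's theorem and Markov's inequality, with probability $1-O(p^{-4})$ admissible signs exist on a subset of $[1,2]$ of measure at least $1/2$. Because $C\perp T\mid\mathbf Z$, the difference

$$U_j-\int_1^2\sum_{l\in\mathcal R(t)}\sigma_l(t)\lambda(t,Y_l)\,dt\tag{A.10}$$

is the terminal value of a martingale with jumps at most one in size. Its predictable variation is at most $M\sum_l(1+|Y_l|)$, which is at most $3Mn$ with probability $1-e^{-cn}$.

For such a martingale, the probability of exceeding $x$ in absolute value while the variation is at most $V$ is at most $2\exp\{-x^2/(2V+2x)\}$ (van de Geer 1995). For large $A_2$, (A.10) is thus at most $\Gamma$ in absolute value with probability $1-O(p^{-4})$.

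Since $\beta\in\Theta$ and $\lambda(t,\cdot)\in\mathcal H$, we obtain $|U_j|\le2\Gamma$ if $\beta_j=0$, and $|U_j|\ge c_3nb/2-2\Gamma$ otherwise. For large $A$, a union bound over $j$ shows that $\{j:|U_j|>2\Gamma\}=S$ with probability at least $1-1/p$. ∎

### A6 Proof of Theorem 4

We convert an instance of (H) with frequency $f=d^{\epsilon/2}$ into censored data, in polynomial time. Put $q=d+1$, and note that $q^2/n\to0$. Two steps below require events whose probabilities tend to one. The output may be arbitrary outside these events.

*Step 1: making the hidden vector Gaussian.* Draw $R^2\sim(2f^2/q)\chi_q^2$. With probability tending to one, $R\ge f$. Append an independent standard normal coordinate to each $\mathbf X_l$, and add $(R^2-f^2)^{1/2}$ times that coordinate to $\psi_l$. Then apply one uniformly random orthogonal matrix to all the $\mathbf X_l$.

Put $\omega=f(10n/q)^{1/2}$. Up to total variation $o(1)$, the planted case becomes

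$$\psi_l=\omega\mathbf X_l^\top\eta_0+e_l\pmod1,\qquad\eta_0\sim N\{0,\mathbf I_q/(5n)\},$$

with $\eta_0$ independent of the $\mathbf X_l\sim N(0,\mathbf I_q)$. In the null case the phases remain uniform. There we introduce an independent $\eta_0$ with the same law, for the analysis only.

*Step 2: simulating a regression on an unknown vector.* Let $\mathbf X$ be the $n\times q$ matrix with rows $\mathbf X_l^\top$, and put $\Sigma=(n\mathbf I+\mathbf X^\top\mathbf X)^{-1}$. With probability tending to one, $\mathbf X^\top\mathbf X\preceq4n\mathbf I$, so that $\Sigma\succeq\mathbf I/(5n)$. Draw

$$\mathbf U\sim N(0,\mathbf I_n+\mathbf X\mathbf X^\top/n),\qquad\eta_1\sim N\{\Sigma\mathbf X^\top\mathbf U,\ \Sigma-\mathbf I/(5n)\}.$$

Given $(\mathbf X,\mathbf U)$, the vector $\eta=\eta_0+\eta_1$ has law $N(\Sigma\mathbf X^\top\mathbf U,\Sigma)$. This is the posterior law in the model

$$\mathbf U=\mathbf X\eta+\varepsilon,\qquad\eta\sim N(0,\mathbf I_q/n),\qquad\varepsilon\sim N(0,\mathbf I_n),\tag{A.11}$$

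with $\mathbf X$, $\eta$ and $\varepsilon$ independent. The vector $\mathbf U$ was drawn from its marginal law in that model. Up to total variation $o(1)$ we may therefore assume (A.11), although the reduction never learns $\eta$. These variables are independent of the $e_l$ in the planted case, and of the $\psi_l$ in the null case.

*Step 3: the survival data.* Let $\theta_*=q^{-1/2}(1,\ldots,1)^\top$ and define

$$V_l=\mathbf X_l^\top(\theta_*+\eta),\qquad\chi_l=\psi_l+\omega\mathbf X_l^\top(\theta_*+\eta_1),$$

$$B=\frac1{4\pi\omega},\qquad\ell=2(\log n)^{1/2},\qquad\varphi(z)=\max\{-1,\min(1,z/\ell)\}.$$

Form $\mathbf Z_l$ from $\mathbf X_l$, a new standard normal variable $Z_l^*$, and $p-s$ further independent standard normal variables. Set

$$\log T_l=\mathbf X_l^\top\theta_*+U_l+B\cos(2\pi\chi_l)=V_l+B\cos(2\pi\chi_l)+\varepsilon_l.$$

The first expression can be computed by the reduction. Using fresh randomness, let $C_l=\infty$ with probability $\frac12+\frac14\varphi(Z_l^*)\cos(2\pi\chi_l)$, and let $C_l=0$ otherwise. Output $(\tilde T_l,\Delta_l,\mathbf Z_l)$, $l\le n$.

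*The planted case.* Here $\chi_l=\omega V_l+e_l\pmod1$. Given $\eta$, the covariates and the $e_l$, replacing $e_l$ by zero changes the law of $(T_l,C_l)$ by $O(|e_l|)$ in total variation. The overall change is thus $O(1/n)$. After this replacement,

$$\log T=V+B\cos(2\pi\omega V)+\varepsilon.$$

For each fixed $\eta$, the observations are independent and identically distributed, with $C\perp T\mid\mathbf Z$. The function $v\mapsto v+B\cos(2\pi\omega v)$ has slope in $[1/2,3/2]$. So (2.1) holds with $\beta$ proportional to $(\theta_*+\eta,0,\ldots,0)$, and $Z^*$ is irrelevant.

*The null case.* Now the $\chi_l$ are independent and uniform modulo one, and independent of $\eta$, $\varepsilon$ and the covariates. Hence $C_l$ is determined by a fair coin that is independent of the covariates. Given the covariates and $C_l=\infty$, the phase has density $1+\frac12\varphi(Z_l^*)\cos(2\pi x)$ on $[0,1)$. Under this density, $\cos(2\pi\chi_l)$ has mean $\varphi(Z_l^*)/4$.

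With probability at least $1-2/n$, all the $|Z_l^*|$ are at most $\ell$. Each uncensored observation then satisfies

$$\log T_l=V_l+b_*Z_l^*+\zeta_l+\varepsilon_l,\qquad b_*=B/(4\ell),$$

where the $\zeta_l$ are conditionally independent, have mean zero and satisfy $|\zeta_l|\le2B$. Let $\zeta_l'$ be a conditionally independent copy of $\zeta_l$. The chi-squared divergence of the law of $\zeta_l+\varepsilon_l$ from $N(0,1)$ is

$$\mathbb E\exp(\zeta_l\zeta_l')-1\le\mathbb E(\zeta_l\zeta_l')^2\le16B^4.$$

Since $nB^4\le q^2/n\to0$, deleting all the $\zeta_l$ costs $o(1)$ in total variation. Censored observations reveal nothing about $T_l$. For each fixed $\eta$, what remains is a log-normal AFT model with independent censoring. Its index is proportional to $(\theta_*+\eta,b_*,0,\ldots,0)$, so $Z^*$ is relevant.

*Membership in $\mathcal G(s,b)$.* We have $\|\eta\|=O_P\{(q/n)^{1/2}\}=o_P(q^{-1/2})$. In both cases, therefore, the normalizing factor of $\beta$ tends to one in probability. Moreover,

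$$b_*\asymp\frac{(q/n)^{1/2}}{d^{\epsilon/2}(\log n)^{1/2}}\gg b,\qquad q^{-1/2}\gg b.$$

With probability tending to one, all non-zero coefficients exceed $b$.

With probability tending to one, both models also have the form $\log T=G(Y)+\varepsilon$, with $|G(0)|\le1$ and $1/4\le G'\le2$, and both have $\Pr(C=\infty\mid\mathbf Z)\ge1/4$. Conditions (C1) and (C2) then hold with $\mathcal I=[-1,1]$, $\tau=2$ and absolute constants. The hazard is $t^{-1}\lambda_N\{\log t-G(v)\}$, where the standard normal hazard $\lambda_N$ has a continuous derivative with values in $(0,1)$. Hence (C4) also holds with absolute constants.

Finally, apply a supposed polynomial-time selector to the output, and answer "null" exactly when it selects $Z^*$. This answer has probability at least $2/3-o(1)$ in the null case and at most $1/3+o(1)$ in the planted case. That contradicts (H). ∎
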